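# Lower bounds for self-normalized tests of relevant hypotheses based on finitely many sequential estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette, Kokot and Volgushev (2020) test whether the squared norm of the mean of a functional time series exceeds a threshold $\Delta>0$. Their tests are asymptotically exact for each fixed non-degenerate process. As implemented, they depend only on the squared norms of $K$ sequential sample means. We bound what any test based on these $K$ numbers can achieve, already for independent Gaussian curves.

If the rejection probability on the boundary of the hypotheses tends to $\alpha$ uniformly in the mean and the covariance operator, then the local asymptotic power equals $\alpha$. For scale invariant tests, uniformity over operators of bounded trace suffices for this conclusion. Exactly pivotal tests of this type have constant power in every finite dimension $p>K$, whereas non-trivial ones exist for $p\le K/2$.

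For hypotheses of equivalence and fixed $K\ge3$, we find the price of uniform validity as $\alpha\to0$. The detectable distance grows from order $\alpha^{-1/(K-1)}$ to order $\alpha^{-2/K}$ standard errors, and the original test has worst-case size of exact order $\alpha^{K/(2K-2)}$.

## 1 Introduction

Inference for functional time series is complicated by the long-run covariance operator, an infinite dimensional nuisance parameter whose estimation requires smoothing [see Horváth and Kokoszka (2012)]. Self-normalization avoids this step. The parameter of interest is estimated again from initial stretches of the sample, and the fluctuation of these sequential estimates is used to standardize the full sample estimate [see Lobato (2001), Shao (2010, 2015)].

Dette, Kokot and Volgushev (2020), abbreviated DKV below, adapted this principle to the *relevant hypotheses*
$$H_0: d\le\Delta\quad\text{versus}\quad H_1: d>\Delta \tag{1.1}$$
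and to the hypotheses of *equivalence*
$$H_0: d>\Delta\quad\text{versus}\quad H_1: d\le\Delta. \tag{1.2}$$
Here $d=\|\mu\|^2$ is the squared $L^2$-norm of a mean function. Hypotheses of this kind go back to Hodges and Lehmann (1954). Recent self-normalized procedures include those of Cai and Hu (2025) for functional time series, Quanz and Dette (2025) for high-dimensional change points, and Bastian (2026) for the supremum norm.

The guarantee of DKV is pointwise. On the boundary $d=\Delta$, the rejection probability tends to $\alpha$ for every fixed process, provided that $\Delta>0$ and that a long-run variance $\tau^2$ is positive. They also note that their statistic is not pivotal for $\Delta=0$, and that many other normalizers can be built from the same sequential estimates. This raises the question whether a better normalizer gives a guarantee that is uniform in the nuisance parameters. There is some reason for hope, because the most visible obstacle, the bias of the squared norm, can be removed by a linear combination of two sequential estimates.

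We answer this question for the class of all tests, possibly randomized, that depend on the sequential estimates of $d$ at a fixed grid of $K$ points. We call them *grid tests*.

1. A grid test that reacts to a deviation of a bounded number of standard errors from a fixed $\Delta>0$ has a worst-case level error that does not tend to zero (Theorem 2.1). The worst case is over independent Gaussian data. For scale invariant tests it can be restricted to covariance operators of trace at most one.
2. The obstruction depends on the dimension $p$ of the data. Exactly pivotal grid tests have constant power if $p\ge K+1$, but not necessarily if $p\le K/2$ (Theorem 2.2).
3. For (1.2), even uniform validity without exactness has a price. For $K\ge3$ we determine its order as $\alpha\to0$ (Theorem 3.1 and Corollary 3.1).
4. For fixed, scale invariant and almost everywhere continuous decision rules, the impossibility extends to smooth functionals whose level set is curved in the same sense in more than $K$ directions (Theorem 4.1).

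The existence of exactly similar tests is a classical topic [see Wijsman (1958), Linnik (1968)]. The closest negative results known to us have different causes. Hirano and Porter (2012) treat functionals that are not differentiable, and Bei and Navjeevan (2026) treat points where the gradient vanishes. The size distortions in Preinerstorfer and Pötscher (2016) come from strong serial dependence. In our setting the functional is smooth, its gradient does not vanish on the boundary, and the data are independent. Blanchard and Fermanian (2021) give minimax separation rates for (1.1), where the level is only bounded from above and the test is unrestricted.

The restriction to grid tests is part of our results. They do not cover procedures that use other features of the data, such as the $U$-statistics of Quanz and Dette (2025) or the sample splitting of Zhang and Shao (2026). Normalizers that use a continuum of sequential estimates appear only in Proposition 3.1. Our constants deteriorate quickly with $K$ and are not meant as numerical approximations.

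Section 2 treats uniform exactness, Section 3 the hypotheses of equivalence, and Section 4 other functionals. The proofs are collected in the Appendix.

## 2 Relevant hypotheses and uniform pivotality

### 2.1 One sample problems

Let $X_1,\dots,X_n$ be random elements of $H=L^2([0,1])$ with mean $\mu$, and let $d=\|\mu\|^2$. Fix $K\ge2$ and a grid $1=\lambda_1>\dots>\lambda_K>0$. We put $n_k=\lfloor n\lambda_k\rfloor$ and always assume $n_1>\dots>n_K\ge1$. The sequential estimates are
$$\hat d_k=\|\bar X_{n_k}\|^2,\qquad \bar X_m=\frac1m\sum_{j=1}^mX_j .$$
A *grid test* rejects with probability $\phi(\hat d_1,\dots,\hat d_K)$, where $\phi:[0,\infty)^K\to[0,1]$ is measurable and may depend on $n$, $\Delta$ and $\alpha$. With $\mathbf 1=(1,\dots,1)^\top$, we call $\phi$ *scale invariant* if
$$\phi\big(\Delta\mathbf 1+r(x-\Delta\mathbf 1)\big)=\phi(x)\qquad\text{for all }x\text{ and all }0<r\le1 .$$
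This says that a common factor in the estimation errors cancels, which is the purpose of self-normalization.

The main example uses weights $\nu_2,\dots,\nu_K>0$ with sum one and rejects the null hypothesis in (1.1) if
$$\hat d_1>\Delta+q_{1-\alpha}\hat V_n,\qquad \hat V_n=\Big(\sum_{k=2}^K\nu_k\lambda_k^4(\hat d_k-\hat d_1)^2\Big)^{1/2}. \tag{2.1}$$
Here $q_\beta$ is the $\beta$-quantile of
$$\mathbb W=\frac{\mathbb B(1)}{\big(\int\lambda^2(\mathbb B(\lambda)-\lambda\mathbb B(1))^2\,\nu(d\lambda)\big)^{1/2}}, \tag{2.2}$$
where $\mathbb B$ is a standard Brownian motion and $\nu=\sum_k\nu_k\delta_{\lambda_k}$. If the numbers $n\lambda_k$ are integers, (2.1) is the test of DKV for this measure $\nu$. Otherwise the two differ by rounding, and both are grid tests. The alternative normalizers of DKV also give grid tests for this $\nu$.

We write $\mathbb P_{\mu,C}$ and $\mathbb E_{\mu,C}$ when the $X_j$ are independent and Gaussian with mean $\mu$ and covariance operator $C\ne0$. Such sequences satisfy assumptions (A1)–(A4) of DKV. A lower bound for their worst-case error therefore holds for every class of time series containing them. We put
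$$\tau^2=4\langle\mu,C\mu\rangle,\qquad \sigma_n^2=\operatorname{Var}(\hat d_1)=\frac{\tau^2}{n}+\frac{2\operatorname{tr}(C^2)}{n^2}.$$
For $\alpha\in(0,1)$ and $0<M\le\infty$, the *level error* of $\phi$ is
$$\mathcal E_n(\phi,M)=\sup\big\{|\mathbb E_{\mu,C}\phi-\alpha| :\ d=\Delta,\ \tau>0,\ \operatorname{tr}C\le M\big\}.$$
At each single point of this set, the error of the test (2.1) tends to zero by Theorem 2.1 of DKV.

Throughout, $A\ge1$ denotes a constant that depends only on the grid and the weights. It may change from one occurrence to the next.

**Theorem 2.1.** *For every $L\ge1$ and $\gamma\in(0,1)$ there are $\varepsilon>0$ and $M<\infty$, depending only on $L$, $\gamma$ and the grid, with the following property. Let $\Delta>0$, let $\phi$ be a grid test, and suppose that some pair $(\mu,C)$ satisfies*
$$0<|d-\Delta|\le L\sigma_n,\qquad \sigma_n\le L\Delta,\qquad |\mathbb E_{\mu,C}\phi-\alpha|\ge\gamma .$$
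*Then*
$$\mathcal E_n\big(\phi,\ \operatorname{tr}C+Mn\sigma_n\big)\ge\varepsilon .$$
*If $d<\Delta$, the condition $\sigma_n\le L\Delta$ is not needed, and one can take $\varepsilon=\gamma^{3K+1}/(AL^K)$ and $M=AL/\gamma$.*

Since $\varepsilon$ does not depend on $n$, uniform exactness excludes local power.

**Corollary 2.1.** *Fix $\Delta>0$, and let $\phi_n$ be grid tests with $\mathcal E_n(\phi_n,M)\to0$ for every $M<\infty$. Let $(\mu_n,C_n)$ satisfy $\operatorname{tr}C_n=O(1)$ and $0<|d_n-\Delta|=O(\sigma_n)$. Then*
$$\lim_{n\to\infty}\mathbb E_{\mu_n,C_n}\phi_n=\alpha$$
*in each of the following cases:*

*(i) the tests $\phi_n$ are scale invariant;*

*(ii) $\mathcal E_n(\phi_n,\infty)\to0$;*

*(iii) $\tau_n=O(n^{-1/2})$.*

Cases (i) and (ii) include the usual $n^{-1/2}$-alternatives with $\tau$ bounded away from zero.

The proof is given in Section A.2, and its idea is as follows. Start from a mean with $d=\Delta-s$, and move to the boundary by adding a new coordinate with mean $\sqrt s$ and a large variance. The contribution of this coordinate to $(\hat d_1,\dots,\hat d_K)$ splits into pure noise and an independent part that carries the mean. The second part is a squared Bessel process of dimension zero, and with high probability it is exactly zero on the grid. The additional mean is thus hidden.

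It remains to remove the noise. The Laplace transform of two noise coordinates is the reciprocal of a polynomial of degree at most $K$ in their variance. Lagrange interpolation therefore cancels the noise exactly. As a result, the original law is close in total variation to an affine combination of $K+1$ boundary laws, on each of which a pivotal test has expectation $\alpha$.

**Remark 2.1** (confidence bounds). Let $\hat\ell_n$ be a function of $\hat d_1,\dots,\hat d_K$ such that $\mathbb P_{\mu,C}(\hat\ell_n\le d)\to1-\alpha$ uniformly over all $(\mu,C)$ with $\tau>0$. Fix any such pair. Theorem 2.1, applied to $\phi=1\{\hat\ell_n>\Delta\}$ with $\Delta=d\pm L\sigma_n$, gives $\mathbb P_{\mu,C}(\hat\ell_n>d\pm L\sigma_n)\to\alpha$ for every $L\geq 1$. Hence
$$\sqrt n\,|\hat\ell_n-d|\to\infty\quad\text{in probability.}$$
A uniformly exact bound of this type loses the parametric rate at *every* Gaussian law with $\tau>0$.

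**Remark 2.2** (the case $\Delta=0$). The assumption $\Delta>0$ cannot be dropped. If $\mu=0$, then $n_1\hat d_1$ and $n_2\hat d_2$ are exchangeable and almost surely distinct. For $\alpha\le1/2$, the test $2\alpha\,1\{n_1\hat d_1>n_2\hat d_2\}$ therefore has exact level $\alpha$ for every $C$, and its power tends to $2\alpha$ if $\mu\neq0$. The one threshold excluded by DKV is thus the only one that admits an exactly pivotal grid test with non-constant power.

**Remark 2.3** (two samples). For equal sample sizes, the two sample statistics of DKV are the one sample statistics of the differences $X_j-Y_j$. The results of Sections 2 and 3 therefore carry over to this case.

### 2.2 The role of the dimension

The preceding argument adds coordinates. The next result determines, up to a factor of two, how many dimensions are needed to rule out an exact pivot.

**Theorem 2.2.** *Fix $n$, $\Delta>0$ and $\alpha\in(0,1)$. Let $H_p$ be a $p$-dimensional subspace of $H$, and consider only means in $H_p$ and positive definite covariance operators on $H_p$.*

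*(a) Let $p\ge K+1$. Suppose that a grid test satisfies $\mathbb E_{\mu_0,C}\phi=\alpha$ for one $\mu_0$ with $\|\mu_0\|^2=\Delta$ and all $C$ in a non-empty open set. Then $\mathbb E_{\mu,C}\phi=\alpha$ for all $\mu$ and all $C$.*

*(b) Let $p\le K/2$. Then there is a continuous grid test with non-constant power function such that $\mathbb E_{\mu,C}\phi=\alpha$ whenever $\|\mu\|^2=\Delta$.*

Part (a) needs no large or nearly singular covariance operators. For the grid with $K=20$ used in the simulations of DKV, it applies from dimension $21$ onwards. Part (b) shows only that the conclusion of (a) fails in low dimension. We do not claim that the test constructed there is consistent.

## 3 Hypotheses of equivalence

We now give up exactness and require only that the level is not exceeded. For the hypotheses (1.2) with $\Delta>0$, define the worst-case size, boundary included, by
$$\mathcal S_n(\phi)=\sup\{\mathbb E_{\mu,C}\phi:\ d\ge\Delta\}.$$
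For $q>0$, consider the test
$$\psi_q=1\{\hat d_1\le\Delta-q\hat V_n\}.$$
For $\alpha<1/2$, the equivalence test in Remark 2.2 of DKV corresponds to $q=|q_\alpha|$.

**Theorem 3.1.**

*(a) Let $\phi$ be any grid test and let $L\ge1$. If $0<\Delta-d\le L\sigma_n$, then*
$$\mathbb E_{\mu,C}\phi\le A\big(\mathcal S_n(\phi)\,L^{K/2}\big)^{1/(K+1)} .$$

*(b) Let $K\ge3$ and $q\ge1$. Then*
$$A^{-1}q^{-K/2}\le\mathcal S_n(\psi_q)\le Aq^{-K/2}. \tag{3.1}$$
*The lower bound remains true if the supremum is restricted to $d=\Delta$, $\tau>0$ and $\operatorname{tr}C\le1$. Moreover, for $d<\Delta$,*
$$\mathbb E_{\mu,C}\psi_q\ge1-Aq\,\frac{\sigma_n+\operatorname{tr}C/n}{\Delta-d}. \tag{3.2}$$

**Corollary 3.1.** *Let $K\ge3$. There is an $\alpha_0>0$, depending only on the grid and the weights, such that the following statements hold for all $\alpha\le\alpha_0$, all $n$ and all $\Delta>0$.*

*(a) The quantile $|q_\alpha|$ is of exact order $\alpha^{-1/(K-1)}$, and*
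$$A^{-1}\alpha^{K/(2K-2)}\le\mathcal S_n(\psi_{|q_\alpha|})\le A\,\alpha^{K/(2K-2)} .$$

*(b) If a grid test with $\mathcal S_n(\phi)\le\alpha$ has power at least $1/2$ at some $(\mu,C)$ with $d<\Delta$, then*
$$\Delta-d\ge A^{-1}\alpha^{-2/K}\sigma_n .$$

*(c) For a suitable $q$ of order $\alpha^{-2/K}$, the test $\psi_q$ satisfies $\mathcal S_n(\psi_q)\le\alpha$ and has power at least $1/2$ whenever*
$$\Delta-d\ge A\alpha^{-2/K}(\sigma_n+\operatorname{tr}C/n).$$

If $\operatorname{tr}C$ is bounded and $\tau$ is bounded away from zero, then $\operatorname{tr}C/n=o(\sigma_n)$, so that (b) and (c) match. Uniform validity thus requires raising the critical value roughly to the power $2-2/K$, and no other grid test improves on this order.

A continuous measure $\nu$ does not repair the original test.

**Proposition 3.1.** *Let $\nu$ be any probability measure on $(0,1)$. Define $\psi_q$ with the normalizer of DKV,*
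$$\hat V_n^2=\int\big(\|S_n(\lambda)\|^2-\lambda^2\|S_n(1)\|^2\big)^2\nu(d\lambda),\qquad S_n(\lambda)=\frac1n\sum_{j\le n\lambda}X_j .$$
*Then $\mathcal S_n(\psi_q)\ge\exp(-\frac\pi2\sqrt{1+q})$. If $\nu$ is the Lebesgue measure, the test of nominal level $\alpha\le1/4$ has worst-case size at least $\exp(-A\sqrt{\log(1/\alpha)})$, with an absolute constant $A$.*

As $\alpha\to0$, the last bound exceeds every positive power of $\alpha$.

## 4 Extensions beyond the squared norm

Let $f$ be a measurable real function on a separable Hilbert space, and consider hypotheses about $f(\mu)$ with boundary $f(\mu)=\Delta$. A self-normalized test based on the sequential plug-in estimates has the form
$$\phi_n=\Psi\big(f(\bar X_{n_1})-\Delta,\dots,f(\bar X_{n_K})-\Delta\big).$$
We assume that the Borel function $\Psi:\mathbb R^K\to[0,1]$ does not depend on $n$, is continuous Lebesgue almost everywhere, and satisfies $\Psi(rx)=\Psi(x)$ for $r>0$.

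Under a local alternative for which the usual invariance principle holds,
$$\sqrt n\big(f(\bar X_{n_k})-\Delta\big)_{k}\xrightarrow{\mathcal D}\tau\big(h+\mathbb B(\lambda_k)/\lambda_k\big)_{k},\qquad\tau>0,$$
the rejection probability converges to $\beta(h)=\mathbb E\,\Psi\big((h+\mathbb B(\lambda_k)/\lambda_k)_k\big)$. This local power function is the same for all such time series, Gaussian or not.

**Theorem 4.1.** *Let $f$ be twice continuously differentiable near $\mu_0$, with $f(\mu_0)=\Delta$ and $\nabla f(\mu_0)\ne0$. Assume that $f''(\mu_0)$ is positive or negative definite on a $(K+1)$-dimensional subspace $E$ orthogonal to $\nabla f(\mu_0)$. Suppose that $\mathbb E_{\mu_n,C}\phi_n\to\alpha$ for every fixed $C$ with range $E$ and every sequence $\mu_n\to\mu_0$ with $f(\mu_n)=\Delta$. Then $\beta(h)=\alpha$ for all $h\in\mathbb R$.*

Here uniformity is required only in the mean, and only near one point.

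## Appendix: Proofs

### A.1 Technical preliminaries

Put $t_k=n/n_k$, so that $1=t_1<\dots<t_K$, and let $\Lambda=(t_j\wedge t_k)_{j,k}$. Since $t_k\to1/\lambda_k$, the eigenvalues of $\Lambda$ lie in $[1/A,A]$ for all admissible $n$.

Comparing covariances shows that $(\hat d_k)_k$ has the law of
$$x=\big(\|\mu+W(t_k)\|^2\big)_k,$$
where $W$ is a Brownian motion in $H$ with covariance $\Sigma=C/n$. Choose an orthonormal basis of eigenvectors of $\Sigma$. Let $c_i$ be the eigenvalues and $a_i$ the squared coordinates of $\mu$. The law of $x$ is then the convolution
$$P=\mathop{\ast}_i P_{a_i,c_i},\qquad P_{a,c}=\text{law of }\big((\sqrt a+\sqrt c\,\mathbb B(t_k))^2\big)_k .$$

We call $P$ a *model law*. All summable non-negative sequences $(a_i)$ and $(c_i)\neq0$ occur. Because $H$ is infinite dimensional, $P*P_{a,c}$ is again a model law. We write
$$d(P)=\sum_i a_i,\qquad \operatorname{tr}(P)=\sum_ic_i=\frac{\operatorname{tr}C}{n},\qquad \sigma(P)^2=\sum_i(4a_ic_i+2c_i^2)=\sigma_n^2 .$$
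Note that $\tau>0$ if and only if $a_ic_i>0$ for some $i$. Multiplying $x$ by $r>0$ multiplies all $a_i$, all $c_i$ and $\sigma(P)$ by $r$.

We abbreviate $\pi_c=P_{0,c}$ and $P\phi=\int\phi\,dP$, and we let $\|P-P'\|_{TV}=\sup_B|P(B)-P'(B)|$.

The first lemma is a form of the additivity theorem of Shiga and Watanabe (1973). Its one-dimensional version is the non-central chi-squared law with zero degrees of freedom of Siegel (1979).

**Lemma A.1.** *There are probability measures $\zeta_{a,c}$ on $[0,\infty)^K$, for $a,c\ge0$, with the following properties.*

*(i) $P_{a'+a,c}=P_{a',c}*\zeta_{a,c}$ for all $a'\ge0$.*

*(ii) The $k$-th marginal of $\zeta_{a,c}$ has mean $a$ and variance $4act_k$.*

*(iii) For $c>0$, the law $\zeta_{a,c}$ is compound Poisson with rate $a/(2c)$ and a jump distribution that does not depend on $a$. In particular, $\zeta_{a,c}(\{0\})\ge e^{-a/(2c)}$.*

*Proof.* For $c=0$, take $\zeta_{a,0}=\delta_{a\mathbf 1}$.

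Let $Q^\delta_y$ be the law of the squared Bessel process $Y$ of dimension $\delta\ge0$ started at $y\ge0$. These processes are Markov, $Q^1_y$ is the law of $(\sqrt y+\mathbb B)^2$, and
$$Q^\delta_y*Q^{\delta'}_{y'}=Q^{\delta+\delta'}_{y+y'}$$
[see Revuz and Yor (1999), Chapter XI, Section 1]. For $c>0$, let $\zeta_{a,c}$ be the law of $(cY(t_k))_k$ under $Q^0_{a/c}$. This gives (i). Statement (ii) follows from (i) with $a'=0$ by subtracting means and variances.

Dividing Laplace transforms in the same identity shows that, under $Q_y^0$,
$$\mathbb Ee^{-\theta Y(1)}=\exp\Big\{-\frac y2\Big(1-\frac1{1+2\theta}\Big)\Big\}.$$
Thus $Y(1)$ is a sum of a Poisson$(y/2)$ number of independent exponential variables with mean $2$. By the Markov property and additivity, $(Y(t))_{t\ge1}$ is a sum of independent processes of dimension zero started from these variables. Since all $t_k\ge1$, this proves (iii). $\square$

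**Lemma A.2.** *Let $0<b\le c$ and $b_j=jb/K$ for $j=0,\dots,K$. Put*
$$\rho=\mathop{\ast}_{i=0}^K\pi_{b_i}^{*2},\qquad \rho_j=\mathop{\ast}_{i\ne j}\pi_{b_i}^{*2},\qquad \ell_j=\prod_{i\ne j}\frac{c-b_i}{b_j-b_i}.$$
*Then*
$$\rho=\sum_{j=0}^K\ell_j\;\pi_c^{*2}*\rho_j,\qquad \sum_{j=0}^K\ell_j=1,\qquad \sum_{j=0}^K|\ell_j|\le\Big(\frac{2ec}{b}\Big)^K .$$

*Proof.* Fix $\theta\in[0,\infty)^K$. The Laplace transform of $\pi_u^{*2}$ at $\theta$ is $1/D(u)$, where
$$D(u)=\det\big(I+2u\operatorname{diag}(\theta)\Lambda\big)$$
is a polynomial in $u$ of degree at most $K$. Lagrange's formula gives $D(c)=\sum_j\ell_jD(b_j)$. After division by $D(c)\prod_iD(b_i)$, this is the Laplace transform of the first identity. The choice $\theta=0$ gives the second.

Finally, $|\ell_j|\le (Kc/b)^K/(j!\,(K-j)!)$. These bounds add up to $(2Kc/b)^K/K!\le(2ec/b)^K$. $\square$

We also use the following special case of Kosov (2018, Corollary 5.2 of the arXiv version). Let $Z$ be a continuous polynomial of degree two of a Gaussian element of $H$, with standard deviation $\operatorname{sd}(Z)>0$. Then, with an absolute constant $A$,
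$$\|\mathcal L(Z+y)-\mathcal L(Z)\|_{TV}\le A\big(|y|/\operatorname{sd}(Z)\big)^{1/2}\qquad(y\in\mathbb R). \tag{A.1}$$

**Lemma A.3.** *For every model law $P$ and all random vectors $U,U'$ in $\mathbb R^K$ on a common probability space,*
$$\|P*\mathcal L(U)-P*\mathcal L(U')\|_{TV}\le A\big(\mathbb E|U-U'|/\sigma(P)\big)^{1/2}.$$

*Proof.* By convexity, Jensen's inequality and the triangle inequality, it suffices to treat a deterministic shift of one coordinate $x_k$ by $y\in\mathbb R$.

Condition on $(W(t_j))_{j\ne k}$, which fixes the other coordinates of $x$. Then $W(t_k)$ is Gaussian with covariance $\varsigma^2\Sigma$, where $\varsigma\ge1/A$. Its conditional mean $m$ is unconditionally a centered Gaussian element. The conditional variance of $x_k$ is
$$v^2=4\varsigma^2\|\Sigma^{1/2}(\mu+m)\|^2+2\varsigma^4\operatorname{tr}(\Sigma^2).$$
By (A.1), it remains to show that $\mathbb Ev^{-1/2}\le A\sigma(P)^{-1/2}$.

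This is immediate if $2\operatorname{tr}(\Sigma^2)\ge\sigma(P)^2/2$. Otherwise $\|\Sigma^{1/2}\mu\|^2\ge\sigma(P)^2/8$. Let $Z$ be the component of $\Sigma^{1/2}(\mu+m)$ in the direction of $\Sigma^{1/2}\mu$. Then $Z$ is normal with mean $\|\Sigma^{1/2}\mu\|$, and $v\ge|Z|/A$. Every normal variable satisfies $\mathbb E|Z|^{-1/2}\le A|\mathbb EZ|^{-1/2}$, because $\sup_u|u|^{1/2}\,\mathbb E|u+\mathbb B(1)|^{-1/2}<\infty$. The claim follows. $\square$

The three lemmas combine to the main inequality.

**Proposition A.1.** *Let $P$ be a model law with $d(P)=\Delta-s$, where $s>0$, and let $0<b\le c$. The model laws*
$$P_j=P*P_{s,c}*\pi_c*\rho_j\qquad(j=0,\dots,K)$$
*satisfy $d(P_j)=\Delta$, $\tau>0$ and $\operatorname{tr}(P_j)\le\operatorname{tr}(P)+(K+3)c$. For every grid test $\phi$,*
$$|P\phi-\alpha|\le A\sqrt{\frac b{\sigma(P)}}+\frac s{2c}+\Big(\frac{2ec}b\Big)^K\max_j|P_j\phi-\alpha| . \tag{A.2}$$

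*Proof.* The properties of $P_j$ are read off from its factors. Since $P_{s,c}=\pi_c*\zeta_{s,c}$, Lemma A.2 gives
$$P*\rho*\zeta_{s,c}=\sum_j\ell_jP_j .$$
Hence the expectation of $\phi-\alpha$ under this law is bounded in absolute value by the last term of (A.2). By Lemma A.1(iii), removing the factor $\zeta_{s,c}$ changes the law by at most $s/(2c)$ in total variation. Since $\int|y|\,\rho(dy)\le Ab$, Lemma A.3 shows that removing $\rho$ then changes it by at most $A\sqrt{b/\sigma(P)}$. $\square$

### A.2 Proofs of the results in Section 2

**Proof of Theorem 2.1.** Let $P$ be the model law of $(\mu,C)$, and write $\sigma=\sigma(P)$.

*Step 1: $d<\Delta$.* With the constant $A$ from (A.2), choose
$$b=\sigma\Big(\frac{\gamma}{3A}\Big)^2,\qquad c=\frac{3L\sigma}{2\gamma}.$$
Each of the first two terms in (A.2) is then at most $\gamma/3$. Therefore
$$\max_j|P_j\phi-\alpha|\ge\frac\gamma3\Big(\frac{\gamma^3}{27eA^2L}\Big)^K .$$
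The covariance operators belonging to the $P_j$ have trace at most $\operatorname{tr}C+(K+3)nc$. This proves the assertion for $d<\Delta$.

*Step 2: $d>\Delta$.* We connect $P$ to laws with $d<\Delta$ by an analytic path. After rescaling we may assume $\sigma=1$, so that $0<d-\Delta\le L$ and $\Delta\ge1/L$. Put
$$r=d-\Delta+\frac1{2L}\le2L,\qquad u=1-\frac rd,\qquad r_i=(1-u)a_i .$$
Then $\sum_ir_i=r$. Since $d-r\ge\Delta/2$ and $d\le(1+L^2)\Delta$, we have $u\ge1/(4L^2)$. The model law $P'=\ast_iP_{ua_i,c_i}$ therefore satisfies $\sigma(P')\ge1/(2L)$. By Lemma A.1(i),
$$P=P'*\big(\mathop{\ast}_i\zeta_{r_i,c_i}\big).$$

For $\eta\in(0,1)$, let $I$ be the finite set $\{i:c_i\ge\eta\}$, and let $r'=\sum_{i\notin I}r_i$. For $z\in[0,1]$ define
$$P^{z}=P'*\big(\mathop{\ast}_{i\in I}\zeta_{zr_i,c_i}\big)*\pi_\eta*\zeta_{zr',\eta}.$$
By Lemma A.1(i), this is a model law with
$$d(P^z)=\Delta-\frac1{2L}+zr,\qquad \operatorname{tr}(P^z)=\operatorname{tr}(P)+\eta,\qquad \frac1{2L}\le\sigma(P^z)\le4L .$$

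The laws $P$ and $P^1$ differ only in the factors $\ast_{i\notin I}\zeta_{r_i,c_i}$ and $\pi_\eta*\zeta_{r',\eta}$. By Lemma A.1(ii), the expected distance to $r'\mathbf 1$ is at most $A\sqrt{L\eta}$ under both factors. Lemma A.3 gives
$$\|P-P^1\|_{TV}\le AL^{3/4}\eta^{1/4}.$$
We fix $\eta$, depending only on $L$, $\gamma$ and the grid, such that this bound is at most $\gamma/2$. The function $F(z)=P^z\phi-\alpha$ then satisfies $|F(1)|\ge\gamma/2$.

By Lemma A.1(iii), the factors of $P^z$ that depend on $z$ form a compound Poisson law. Its rate is $z\kappa$ with $\kappa\le r/(2\eta)\le L/\eta$, and its jump distribution does not depend on $z$. Hence
$$F(z)=e^{-z\kappa}\sum_{j\ge0}\frac{(z\kappa)^j}{j!}\,g_j\qquad\text{with }|g_j|\le1 .$$
Thus $F$ extends to an entire function with $|F(z)|\le e^{2L|z|/\eta}$.

By Montel's theorem, the entire functions with this growth bound and with $|F(1)|\ge\gamma/2$ form a compact set. None of them vanishes identically on $J=[0,1/(8L^2)]$. Consequently there is a $\gamma'\in(0,1)$, depending only on $L$, $\gamma$ and $\eta$, such that $|F(z)|\ge\gamma'$ for some $z\in J$. For this $z$,
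$$0<\Delta-d(P^z)\le\frac1{2L}\le\sigma(P^z).$$
Step 1, applied to $P^z$ with $(1,\gamma')$ in place of $(L,\gamma)$, proves the assertion with $\varepsilon=\gamma'^{\,3K+1}/A$ and $M=1+4AL/\gamma'$. $\square$

**Proof of Corollary 2.1.** The assumptions imply $\sigma_n\to0$. Suppose that $|\mathbb E_{\mu_n,C_n}\phi_n-\alpha|\ge\gamma$ along a subsequence. Theorem 2.1 then gives
$$\mathcal E_n(\phi_n,\operatorname{tr}C_n+Mn\sigma_n)\ge\varepsilon$$
for all large $n$ in this subsequence. This is a contradiction in case (ii). It is also a contradiction in case (iii), where $n\sigma_n=O(1)$.

For case (i), let $x$ have a model law with parameters $(a_i,c_i)$ and $d=\Delta$, and let $0<r\le1$. Then $\Delta\mathbf 1+r(x-\Delta\mathbf 1)$ has the model law
$$P_{(1-r)\Delta,0}*\big(\mathop{\ast}_iP_{ra_i,rc_i}\big). \tag{A.3}$$
This law again has $d=\Delta$, the property $\tau>0$ is preserved, and the trace is multiplied by $r$. For a scale invariant test, $\mathcal E_n(\phi,M)$ therefore does not depend on $M\in(0,\infty]$, and (i) reduces to (ii). $\square$

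**Proof of Theorem 2.2(a).** We first show that the level is exact in all higher dimensions.

Choose $u_1,\dots,u_K\in\mathbb R^K$ with Gram matrix $\Lambda$. Consider a dimension $p'\ge K+1$, a non-singular covariance $\Sigma$, and a mean of squared norm $\Delta$. We choose coordinates in which the mean is $(\sqrt\Delta,0,\dots,0)^\top$. We may write $W(t_k)=\Xi u_k$, where the $p'\times K$ matrix $\Xi$ has independent $\mathcal N(0,\Sigma)$ columns.

Let $w^\top$ be the first row of $\Xi$, let $\Xi'$ consist of the other rows, and put $G=\Xi'^\top\Xi'$. Then
$$x_k=x_k(w,G)=(\sqrt\Delta+w^\top u_k)^2+u_k^\top Gu_k .$$
With the Haar probability measure on the orthogonal $K\times K$ matrices, define
$$g(w,G)=\int\phi\big(x(O^\top w,O^\top GO)\big)\,dO-\alpha .$$
This bounded function depends neither on $p'$ nor on $\Sigma$. Since $\Xi O$ has the same law as $\Xi$,
$$\mathbb E\phi(x)-\alpha=\mathbb Eg(w,G).$$
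Because $p'-1\ge K$, the law of $(w,G)$ is equivalent to the Lebesgue measure on the product of $\mathbb R^K$ and the cone of positive definite matrices. For $\Sigma=I$ this follows from the Wishart density, and all non-singular $\Sigma$ give equivalent laws.

Now take $p'=p$ and the mean $\mu_0$. As a function of $\Xi$, the variable $g(w,G)$ is invariant under $\Xi\mapsto\Xi O$. It is therefore a function of $\Xi\Xi^\top$. This statistic is complete when $\Sigma$ ranges over an open set, since it is the natural statistic of an exponential family. The assumption thus gives $g=0$ Lebesgue almost everywhere. Consequently $\mathbb E\phi(x)=\alpha$ for every non-singular boundary law in every dimension $p'\ge K+1$.

Let $P$ belong to a pair $(\mu,C)$ on $H_p$ with $\|\mu\|^2<\Delta$. After omitting the trivial factors $\pi_0=\delta_0$, the laws $P_j$ of Proposition A.1 are non-singular boundary laws in finite dimensions greater than $p$. The last term of (A.2) therefore vanishes. Letting $b\to0$ and $c\to\infty$ gives $P\phi=\alpha$.

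For fixed non-singular $C$, the map $\mu\mapsto\mathbb E_{\mu,C}\phi$ is real analytic. It equals $\alpha$ on an open ball, and hence everywhere. $\square$

**Proof of Theorem 2.2(b).** By ignoring grid points we may assume $K=2p$. Write $x_k=\sum_{i\le p}Y_{ik}^2$ with independent vectors $Y_i\sim\mathcal N(\sqrt{a_i}\mathbf 1,c_i\Lambda)$. Under the probability measure with density proportional to $e^{-\sum_kx_k}$, the $Y_i$ remain independent, with laws
$$\mathcal N\big(\sqrt{a_i}\,v(c_i),\ c_i\Lambda(I+2c_i\Lambda)^{-1}\big),\qquad v(c)=(I+2c\Lambda)^{-1}\mathbf 1 .$$
For a polynomial $R$ on $\mathbb R^K$, let $F_R(a,c)$ be the expectation of $R(x)$ under this measure. It is a positive multiple of $\mathbb E[R(x)e^{-\sum_kx_k}]$.

*Step 1: there is an $R\ne0$ such that $F_R=0$ whenever $\sum_ia_i=\Delta$.* Let $R$ have degree at most $N$. By the formula for Gaussian moments,
$$F_R(a,c)\prod_{i\le p}\det(I+2c_i\Lambda)^{2N}$$
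is a polynomial of total degree at most $N$ in $a$, and of degree at most $2NK$ in each $c_i$. The restrictions of such polynomials to $\sum_ia_i=\Delta$ lie in a space of dimension at most $(N+1)^{p-1}(2NK+1)^p=O(N^{2p-1})$. The polynomials $R$ form a space of dimension $\binom{N+2p}{2p}$. For large $N$, the linear map from $R$ to this restriction therefore has a non-trivial kernel.

*Step 2: $F_R$ is not identically zero.* Let $R_m\ne0$ be the homogeneous part of $R$ of highest degree $m$. The part of $F_R$ of degree $m$ in $a$ is $R_m(\Phi(a,c))$, where
$$\Phi(a,c)=\sum_{i\le p}a_i\,\omega(c_i),\qquad \omega(c)=\big(v_k(c)^2\big)_k .$$
It suffices to show that the image of $(0,\infty)^{2p}$ under $\Phi$ has an interior point. This holds if the $2p$ vectors $\omega(c_i)$, $\omega'(c_i)$ are linearly independent for some $c_1,\dots,c_p>0$.

The matrix $\Lambda^{-1}$ is tridiagonal with non-zero entries next to the diagonal, and $\Lambda^{-1}\mathbf 1$ is the first unit vector $e_1$. For large $c$,
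$$v(c)=(\Lambda^{-1}+2cI)^{-1}e_1=\sum_{j\ge0}(2c)^{-j-1}(-\Lambda^{-1})^je_1 .$$
Hence $\omega_k(1/z)$ is analytic at $z=0$, with leading term $\beta_kz^{2k}$ for some $\beta_k>0$.

Take $1/c_i=\delta y_i$ with distinct $y_i>0$, and let $\delta\to0$. After rescaling rows and columns, the matrix of our $2p$ vectors converges to the matrix with columns $(y_i^{2k})_k$ and $(2ky_i^{2k-1})_k$. This limit is non-singular. Otherwise a non-zero polynomial $\sum_{k=1}^{2p}g_ks^k$ would have the $p$ double roots $y_i^2$ in addition to the root $0$.

The function $R(x)e^{-\sum_kx_k}$ is bounded on $[0,\infty)^K$. For small $\delta>0$, the test $\phi(x)=\alpha+\delta R(x)e^{-\sum_kx_k}$ therefore has all the required properties. $\square$

### A.3 Proofs of the results in Section 3

**Proof of Theorem 3.1(a).** Let $P$ be the model law of $(\mu,C)$. Put $s=\Delta-d$, $c=L\sigma(P)$ and $b=\eta^2\sigma(P)$, where $0<\eta\le1$.

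Comparing the densities of $\mathcal N(0,c\Lambda)$ and $\mathcal N(0,b\Lambda)$ gives $\pi_c\ge(b/c)^{K/2}\pi_b$. Since $s\le c$, Lemma A.1 yields
$$P*P_{s,c}=P*\pi_c*\zeta_{s,c}\ \ge\ e^{-1/2}\eta^KL^{-K/2}\;P*\pi_b .$$
The left-hand side is a model law with $d=\Delta$ and $\tau>0$. Together with Lemma A.3, we obtain
$$P\phi\le A\eta+e^{1/2}\eta^{-K}L^{K/2}\mathcal S_n(\phi).$$
If $0<L^{K/2}\mathcal S_n(\phi)\le1$, choose $\eta^{K+1}=L^{K/2}\mathcal S_n(\phi)$. If this number is zero, let $\eta\to0$. If it exceeds one, there is nothing to prove. $\square$

**Proof of Theorem 3.1(b).**

*Step 1: the power bound and the lower bound.* We have $\mathbb E|\hat d_k-d|\le A(\sigma_n+\operatorname{tr}C/n)$ for every $k$. If $\psi_q$ does not reject, then $|\hat d_1-d|+q\hat V_n>\Delta-d$. Markov's inequality gives (3.2).

Next, take $C$ of rank one and $\mu$ orthogonal to its range, so that $\sigma_n=\sqrt2\operatorname{tr}C/n$. If $C$ is small enough, we can choose $\mu$ with $\Delta-d=4Aq\sigma_n$, where $A$ is the constant in (3.2). The power is then at least $1/2$, and part (a) gives the lower bound in (3.1). The proof of (a) uses only laws with $d=\Delta$ and $\tau>0$. Since $\psi_q$ is scale invariant, their trace can be made arbitrarily small by (A.3).

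*Step 2: a change of measure.* For the upper bound, let $d\ge\Delta$. Rejection implies $d-x_1\ge q\hat V_n$. The probability of this event is unchanged by rescaling, so we assume $\sigma(P)=1$. With $g=\sum_ia_ic_i$ and $h^2=\sum_ic_i^2$, we then have $4g+2h^2=1$ and $c_i\le h\le1$. Moreover,
$$\mathbb Ee^{d-x_1}=\prod_i(1+2c_i)^{-1/2}\exp\Big(\frac{2a_ic_i}{1+2c_i}\Big)\le e^{1/2}.$$

Let $\tilde{\mathbb P}$ be the probability measure with density proportional to $e^{d-x_1}$. Under $\tilde{\mathbb P}$ we have $x_k=\sum_iY_{ik}^2$ with independent $Y_i\sim\mathcal N(\sqrt{\tilde a_i}\mathbf 1,c_i\Lambda_i)$, where
$$\tilde a_i=\frac{a_i}{(1+2c_i)^2}\ge\frac{a_i}9,\qquad \Lambda_i=\Lambda-\frac{2c_i}{1+2c_i}\mathbf 1\mathbf 1^\top .$$
Since $\mathbf 1\mathbf 1^\top\preceq\Lambda$, we have $\Lambda/3\preceq\Lambda_i\preceq\Lambda$.

*Step 3: the characteristic function.* Fix $i$ and $\theta\in\mathbb R^K$. Let $m_1,\dots,m_K$ be the eigenvalues of $\Lambda_i^{1/2}\operatorname{diag}(\theta)\Lambda_i^{1/2}$. Let $w_j$ be the coordinates of $\Lambda_i^{-1/2}\mathbf 1$ in a corresponding orthonormal eigenbasis. The characteristic function of $(Y_{ik}^2)_k$ at $\theta$ has modulus
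$$\prod_j(1+4c_i^2m_j^2)^{-1/4}\ \exp\Big(-2\tilde a_ic_i\sum_j\frac{w_j^2m_j^2}{1+4c_i^2m_j^2}\Big).$$
The ordered numbers $|m_j|$ and the ordered numbers $|\theta_k|$ agree up to a factor $A$. In addition,
$$\sum_jw_j^2m_j^2=|\Lambda_i^{1/2}\theta|^2\ge|\theta|^2/A.$$

We multiply over $i$ and use $\prod_i(1+s_i)\ge1+\sum_is_i$ for $s_i\geq 0$. With $y=|\theta|/(1+h|\theta|)$, the characteristic function $\tilde\varphi$ of $x$ under $\tilde{\mathbb P}$ satisfies
$$|\tilde\varphi(\theta)|\le Ae^{-gy^2/A}\prod_k(1+h|\theta_k|)^{-1/2}\le A(1+y)^{K/2}e^{-gy^2/A}\prod_k(1+|\theta_k|)^{-1/2}.$$
If $h\ge1/2$, then $y\le2$. If $h<1/2$, then $g\ge1/8$. In both cases,
$$|\tilde\varphi(\theta)|\le A\prod_k|\theta_k|^{-1/2}. \tag{A.4}$$

*Step 4: a small ball estimate.* We use the inequality of Esseen (1966): a random vector $U$ in $\mathbb R^{K-1}$ with characteristic function $\varphi_U$ satisfies
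$$\mathbb P(\max_k|U_k|\le\delta)\le A\delta^{K-1}\int_{[-1/\delta,1/\delta]^{K-1}}|\varphi_U| .$$
We apply it to $U=(x_k-x_1)_{k\ge2}$ and note that $\max_k|U_k|\le A\hat V_n$. By (A.4) and scaling, for every $\delta>0$,
$$\tilde{\mathbb P}(\hat V_n\le\delta)\le A\delta^{K/2}\int_{[-1,1]^{K-1}}\prod_{k=1}^K|\theta_k|^{-1/2}\,d\theta_2\cdots d\theta_K,\qquad\theta_1=-\sum_{k\ge2}\theta_k .$$

The integrand is the product over $j=1,\dots,K$ of the functions $\prod_{k\ne j}|\theta_k|^{-1/(2K-2)}$. Each of these has an integrable $K$-th power, because any $K-1$ of the $\theta_k$ can serve as coordinates and $K/(2K-2)<1$ for $K\ge3$. By Hölder's inequality, the integral is finite.

Finally, we split the event $\{d-x_1\ge q\hat V_n\}$ according to $j\le d-x_1<j+1$. This gives
$$\mathbb P(d-x_1\ge q\hat V_n)\le\sum_{j\ge0}e^{1/2-j}\;\tilde{\mathbb P}\Big(\hat V_n\le\frac{j+1}q\Big)\le Aq^{-K/2}.\qquad\square$$

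**Proof of Corollary 3.1.** The denominator in (2.2) is the Euclidean norm of a non-degenerate centered Gaussian vector in $\mathbb R^{K-1}$, and it is independent of the numerator. Hence $\mathbb P(\mathbb W\le-q)$ is of exact order $q^{-(K-1)}$ for $q\ge1$. Together with (3.1), this gives (a).

For (b), apply Theorem 3.1(a) with $L=\max\{1,(\Delta-d)/\sigma_n\}$. We obtain $L\ge A^{-1}\alpha^{-2/K}$, and this bound exceeds one for small $\alpha$. Part (c) follows from (3.1) and (3.2). $\square$

**Proof of Proposition 3.1.** Take independent observations in a one-dimensional subspace, with mean $\sqrt\Delta$ and variance $nv$, and put $m^2=\Delta/v$. We may write $S_n(\lambda)=\sqrt v\,(mu+\mathbb B(u))$ with $u=\lfloor n\lambda\rfloor/n$.

On the event $\{\sup_{u\le1}|mu+\mathbb B(u)|\le\delta\}$, both $\hat d_1$ and $\hat V_n$ are at most $v\delta^2$. If we choose $v$ such that $m^2=(1+q)\delta^2$, the test rejects on this event. By the Cameron–Martin formula and symmetry, its probability is at least
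$$e^{-m^2/2}\,\mathbb P\big(\sup_{u\le1}|\mathbb B(u)|\le\delta\big)\ge\exp\Big(-\frac{(1+q)\delta^2}2-\frac{\pi^2}{8\delta^2}\Big).$$
The last inequality follows by stopping the martingale $e^{\pi^2u/(8\delta^2)}\cos(\pi\mathbb B(u)/(2\delta))$ when $|\mathbb B|$ reaches $\delta$. The choice $\delta^2=\pi/(2\sqrt{1+q})$ proves the first claim.

Now let $\nu$ be the Lebesgue measure, and let $\mathbb B_0$ be a Brownian bridge. The squared denominator in (2.2) is at least $\frac14\int_{1/2}^1\mathbb B_0^2$. On $[1/2,1]$, the process $\mathbb B_0$ is a bridge of length $1/2$ plus an independent linear function. Anderson's inequality and the Laplace transform of $\int_0^1\mathbb B_0^2$ give
$$\mathbb P(\mathbb W\le-q)\le\mathbb E\exp\Big(-\frac{q^2}{32}\int_0^1\mathbb B_0^2\Big)=\Big(\frac{q/4}{\sinh(q/4)}\Big)^{1/2}.$$
Thus $|q_\alpha|\le A\log(1/\alpha)$, and the second claim follows. $\square$

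### A.4 Proof of Theorem 4.1

Replacing $(f,\Delta,\Psi)$ by $(-f,-\Delta,\Psi(-\,\cdot))$ if necessary, we may assume that $|u|_*^2=\frac12f''(\mu_0)[u,u]$ defines a Euclidean norm on $E$.

Fix $v\in E$. By the implicit function theorem, there are real numbers $g_n=O(1/n)$ such that, for large $n$,
$$\mu_n=\mu_0+v/\sqrt n+g_n\nabla f(\mu_0)$$
satisfies $f(\mu_n)=\Delta$. A Taylor expansion at $\mu_0$ gives
$$n\big(f(\mu_n+u/\sqrt n)-\Delta\big)\to|v+u|_*^2-|v|_*^2,$$
uniformly for $u$ in bounded subsets of $E$.

Let $W$ be a Brownian motion in $E$ with non-singular covariance $C$. Under $\mathbb P_{\mu_n,C}$, the vector $n(f(\bar X_{n_k})-\Delta)_k$ then converges in distribution to $(|v+W(1/\lambda_k)|_*^2-|v|_*^2)_k$. The limit law is absolutely continuous, since it has a convolution factor $\pi_c$ with $c>0$. The assumptions on $\Psi$ and on the level therefore imply
$$\mathbb E\,\Psi\big((|v+W(1/\lambda_k)|_*^2-r)_k\big)=\alpha \tag{A.5}$$
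whenever $r=|v|_*^2$, for every non-singular $C$.

The proof of Theorem 2.2(a) applies to any times $1=t_1<\dots<t_K$, in particular to $t_k=1/\lambda_k$. Since $\dim E=K+1$, it shows that (A.5) holds for *all* $v\in E$ and all $r>0$.

Take $W$ standard with respect to $|\cdot|_*$, and choose $|v|_*=R$ and $r=R^2-2Rh$ with $R$ large. After division by $2R$, the argument of $\Psi$ converges in distribution to $(h+\mathbb B(1/\lambda_k))_k$ as $R\to\infty$. By time inversion, this vector has the law of $(h+\mathbb B(\lambda_k)/\lambda_k)_k$. Hence $\beta(h)=\alpha$. $\square$
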